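\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}[1]{|#1|_{\G}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\qed}{\hfill$\square$}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent\textit{Proof:} }{\par}

\begin{document}
\title{Shifted Interactions at Scale: An Integral Test for Tolerance to Imperfect Actuation and Sensing in Monotone Consensus Networks}
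\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small calibration errors can accumulate across a large consensus network and pull neighbors apart. This paper determines which interaction laws prevent this for swarms of every size and shape. We consider scalar first-order agents on fixed bidirectional graphs, with monotone, time-invariant actuation and sensing maps close to a common design. The design is called scalable if neighbor disagreement vanishes with the hardware error, uniformly over the graphs. Under a local regularity condition, satisfied by strictly increasing piecewise analytic designs, scalability over all swarms in $\R^d$, $d\ge2$, holds if and only if $\int_0\alpha(w)w^{-d/(d-1)}\,\mathrm dw=\infty$. Here $\alpha(w)$ is the relative difference between the two reactions across an edge carrying load $w$. The nominal actuation map plays no role. For twice continuously differentiable designs with positive gain, a sensing map with nonzero curvature at consensus is scalable on the line and in the plane. An error $\eps$ then causes a worst-case disagreement of exact order $\sqrt\eps$ and $1/\log(1/\eps)$, respectively. No such smooth design is scalable in three dimensions, and the dividing line is recurrence of the random walk. In contrast, unequal one-sided sensing slopes give disagreement $O(\eps)$ in every dimension. For shifted hyperbolic-tangent sensing, any nonzero shift gives planar swarms a size-independent tolerance for velocity alignment, whereas for small shifts arbitrarily small biases split some three-dimensional swarms.
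\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{} robot swarm is built from components of a fixed precision, while its size and shape change from one deployment to the next. A consensus law for such a swarm should work with a hardware tolerance that depends on neither. The standard linear law does not: if two groups of $n$ agents share one link and have actuator offsets $+\eps$ and $-\eps$, the disagreement across that link settles at $n\eps$. With saturating sensors, the two groups may separate altogether.

Xu, Morella Violeta, and Garc\'ia de Marina \cite{xu} model these imperfections by shifted monotone functions. On a given graph, they prove velocity alignment for actuators with compatible ranges, and for sensors whose slopes lie between two positive constants. They also observe that relying on precise hardware limits scalability and that shifts could be introduced on purpose. Their distortion bound, however, concerns linear maps and deteriorates with the connectivity. Size-independent guarantees are studied as string stability, mesh stability, and scalable input-to-state stability \cite{swaroop,pant,besselink}. For linear networks driven by noise, performance improves with the spatial dimension \cite{barooah,bamieh}, and asymmetric gains assigned along lattice directions give size-independent stability margins \cite{hao}. Sensor biases can be estimated by adding dynamics to the agents \cite{shi}. In clock synchronization, a threshold-based algorithm achieves a size-independent neighbor skew when the errors are stable in time \cite{lenzen}.

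The closest work concerns oscillator lattices. Odd coupling of fixed strength fails to lock large disordered lattices \cite{strogatz}, and non-odd coupling has long been known to favor locking \cite{kopell,sakaguchi}. \"Ostborn \cite{ostborn} identified a locking transition in long chains. Moroney and Eastham \cite{moroney} predicted one on full lattices of dimension below four, using a continuum approximation and simulations. The idea that non-oddness helps is due to this literature, which does not classify the laws that work on networks of arbitrary shape. On the mathematical side, $d/(d-1)$ is the critical exponent in Liouville theorems for the Laplacian plus a power of the gradient \cite{mitidieri}, and sharp volume conditions for such power-type inequalities are known on infinite graphs \cite{haosun,duong}.

This paper gives that classification within the model of \cite{xu}, with errors in both channels at once. Throughout, states are scalar, graphs are fixed and bidirectional, and errors are bounded and constant in time. The contributions are the following.
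\begin{itemize}
\item[1)] For monotone designs satisfying a local regularity condition, an integral test is necessary and sufficient for scalability over all swarms in $\R^d$, $d\ge2$. For $d=1$, the condition is that the sensing map is not odd near the origin (Theorem~\ref{thm:test}).
\item[2)] No protocol that agrees with linear consensus up to a quadratic remainder is scalable for $d\ge3$, even if it is not additive or monotone (Theorem~\ref{thm:obstruction} and Corollary~\ref{cor:impossible}). A sensing map with unequal positive one-sided slopes is scalable in every dimension.
\item[3)] Consider $C^2$ designs with positive gain and nonzero sensing curvature, on bounded-degree networks formed by linking two groups. Scalability is equivalent to uniform recurrence, and the worst disagreement is then comparable to an electrical capacity. The same estimates give the exact orders for all swarms on the line and in the plane (Theorem~\ref{thm:recurrence}).
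\item[4)] For shifted hyperbolic-tangent sensing, the shift needed for size-independent velocity alignment is arbitrarily small if and only if $d\le2$. Over all graphs of degree at most $D\ge3$, the threshold is $\frac12\log(D-1)$ (Theorem~\ref{thm:tanh}).
\end{itemize}
Low dimension is therefore an advantage here, in contrast with \cite{barooah,bamieh}.

Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the problem, and Section~\ref{sec:static} reduces it to a static one. The integral test is proved in Section~\ref{sec:test}. Sections~\ref{sec:smooth} and~\ref{sec:tanh} treat smooth and saturating laws, and Section~\ref{sec:conclusion} closes with the remaining questions.

\section{Notation}
\label{sec:notation}

All graphs $\G=(\mathcal V,\mathcal E)$ are finite, undirected, and connected, with $N\ge2$ nodes. We write $\mathcal N_i$ for the neighbors of $i$, $L$ for the Laplacian, $\dist$ for the graph distance, and $\Ball(o,r)$ for the closed ball of radius $r$ around $o$. For $\mathcal A\subseteq\mathcal V$, the set $\partial\mathcal A$ contains the edges with exactly one endpoint in $\mathcal A$. The all-ones vector is $\one$, and $\mathbf e_i$ is a coordinate vector. The \emph{gap} of a state $x\in\R^N$ on the edge $\ell=\{i,j\}$ is $z_\ell:=|x_i-x_j|$, and
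\[
\gap{x}:=\max_{\ell\in\mathcal E}z_\ell .
\]
We write $a(\eps)\asymp b(\eps)$ if $a/b$ lies between two positive constants for small $\eps>0$.

Fix a sensing radius $\rho\ge1$. A \emph{swarm in $\R^d$} is a connected graph whose nodes are points of $\R^d$ at mutual distance at least $1$, two nodes being neighbors when their distance is at most $\rho$. These points are the nominal positions of the agents. The class of all such swarms is denoted by $\Sw_d$. Only two of its properties are used. First, a packing argument gives, with $\nu:=(3\rho)^d$,
\begin{equation}\label{eq:growth}
|\Ball(o,r)|\le\nu r^d,\qquad o\in\mathcal V,\ r\ge1 .
\end{equation}
In particular, all degrees are at most $\nu$. Second, $\Sw_d$ contains a copy of every finite connected induced subgraph of $\Z^d$, obtained by scaling it by $\rho$.

\section{Imperfect consensus and the scalability problem}
\label{sec:problem}

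We study the closed loop of \cite{xu},
\begin{equation}\label{eq:system}
\dot x_i=g_i(x):=F_i(u_i),\qquad u_i=\sum_{j\in\mathcal N_i}f_{ij}(x_j-x_i).
\end{equation}
The actuation maps $F_i$ and the sensing maps $f_{ij}$ are locally Lipschitz and non-decreasing. In the sign convention of \cite{xu}, $f_{ij}(z)=-\psi_{ij}(-z)$. A solution achieves \emph{velocity alignment} if $\dot x(t)\to c\one$ for some drift $c\in\R$.

The designer chooses one nominal pair $(F,f)$, called the \emph{design}, for all agents and all graphs.

\begin{assumption}\label{ass:design}
\textit{Nominal Design -} The maps $F,f:\R\to\R$ are locally Lipschitz, non-decreasing, and zero at the origin. They are strictly increasing on $[-\bar z,\bar z]$ for some $\bar z>0$.
\end{assumption}

An \emph{$\eps$-realization} of the design is any system \eqref{eq:system} with
\[
|F_i-F|\le\eps,\qquad |f_{ij}-f|\le\eps\qquad\text{on }[-\bar z,\bar z].
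\]
This allows heterogeneous horizontal and vertical shifts, gain errors, and small dead zones. The errors of $f_{ij}$ and $f_{ji}$ are unrelated, and saturation outside $[-\bar z,\bar z]$ is arbitrary.

For a class of graphs $\Cl$, define the \emph{worst-case disagreement}
\[
\Delta_\Cl(\eps):=\sup\gap{x(t)} ,
\]
where the supremum is over $\G\in\Cl$, all $\eps$-realizations on $\G$, all solutions with $\gap{x(0)}\le\eps$, and all $t\ge0$. The design is \emph{scalable on $\Cl$} if
\[
\lim_{\eps\to0}\Delta_\Cl(\eps)=0 .
\]
This is the $\eps$--$\delta$ form of string stability \cite{swaroop}, with persistent hardware errors included. Our objective is to decide which designs are scalable on $\Sw_d$.

\section{Reduction to a static problem}
\label{sec:static}

\subsection{The static gain}

Define the nominal input and its \emph{static gain} by
\begin{align*}
U_i(x)&:=\sum_{j\in\mathcal N_i}f(x_j-x_i),\\
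\Gamma_\G(\eps)&:=\sup\{\gap{x}:\|U(x)\|_\infty\le\eps\},
\end{align*}
and let $\Gamma_\Cl:=\sup_{\G\in\Cl}\Gamma_\G$. We use two lemmas. In the first, part (i) is the maximum principle of \cite{xu}, and part (ii) is a convergence property of the kind known for monotone translation-invariant systems \cite{deplano}.

\begin{lemma}\label{lem:flow}
\textit{Comparison and Alignment -} For any system \eqref{eq:system}, the following hold.
\begin{enumerate}[(i)]
\item Solutions exist for all $t\ge0$. The distance $\|x(t)-y(t)\|_\infty$ between two solutions is non-increasing, and so are $\max_i\dot x_i(t)$ and $-\min_i\dot x_i(t)$.
\item If one solution has bounded gaps, there is $c\in\R$ such that, for every solution, $x(t)-ct\one$ converges to a point of $\mathcal M:=\{x:g(x)=c\one\}$. Hence $\dot x(t)\to c\one$. The set $\mathcal M$ is connected.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:level}
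\textit{Intermediate Gaps -} Under Assumption~\ref{ass:design}, if $\Gamma_\G(\eps)>\delta>0$, there is $x$ with $\|U(x)\|_\infty\le\eps$ and $\gap{x}=\delta$.
\end{lemma}

The proofs are in Appendices~\ref{app:flow} and~\ref{app:level}.

\begin{proposition}\label{prop:static}
\textit{Static Characterization -} Let Assumption~\ref{ass:design} hold, and let all graphs in $\Cl$ have degree at most $D$.
\begin{enumerate}[(i)]
\item For small $\eps$ there is $\hat\eps$, with $\hat\eps\to0$ as $\eps\to0$, such that $\Gamma_\Cl(\hat\eps)<\bar z$ implies $\Delta_\Cl(\eps)\le\Gamma_\Cl(\hat\eps)$. In that case every $\eps$-realization achieves velocity alignment from every initial state, with $\lim_{t\to\infty}\gap{x(t)}\le\Gamma_\Cl(\hat\eps)$. If $F'(0)$ exists and is positive, then $\hat\eps=O(\eps)$.
\item The design is scalable on $\Cl$ if and only if $\Gamma_\Cl(\eps)\to0$ as $\eps\to0$.
\end{enumerate}
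\end{proposition}

\begin{pf}
(i) Put
\begin{align*}
\eps_1&:=D\big(\eps+\max\{f(\eps),-f(-\eps)\}\big),\\
\eps_2&:=\eps+\max\{F(\eps_1),-F(-\eps_1)\}.
\end{align*}
For small $\eps$ we have $\eps_1\le\bar z$, and there is $\eps_3\in(0,\bar z]$ with $\min\{F(\eps_3),-F(-\eps_3)\}=\eps_2+2\eps$. The number $\hat\eps:=\eps_3+D\eps$ has the stated asymptotics.

If $\|g(x)\|_\infty\le\eps_2$, monotonicity of $F_i$ gives $|u_i|\le\eps_3$. If also $\gap{x}\le\bar z$, then $\|U(x)\|_\infty\le\hat\eps$. Therefore
\begin{equation}\label{eq:forbidden}
\|g(x)\|_\infty\le\eps_2\ \Longrightarrow\ \gap{x}\notin(\Gamma_\Cl(\hat\eps),\bar z].
\end{equation}
A solution with $\gap{x(0)}\le\eps$ has $\|g(x(t))\|_\infty\le\eps_2$ at $t=0$, and hence for all $t$ by Lemma~\ref{lem:flow}(i). By continuity and \eqref{eq:forbidden}, $\gap{x(t)}\le\Gamma_\Cl(\hat\eps)$ for all $t$. Lemma~\ref{lem:flow}(ii) now applies with $|c|\le\eps_2$. The connected set $\mathcal M$ contains a point with $\gap{x}\le\Gamma_\Cl(\hat\eps)$, so by \eqref{eq:forbidden} all its points satisfy this bound.

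(ii) Sufficiency follows from (i). For necessity, suppose that $\Gamma_\Cl(\eps)>\delta$ for all $\eps>0$, where $0<\delta<\bar z$. Given $\eps$, Lemma~\ref{lem:level} provides $\G\in\Cl$ and $\bar x$ with $\|U(\bar x)\|_\infty\le\eps$ and $\gap{\bar x}=\delta$. The $\eps$-realization
\[
F_i=F,\qquad f_{ij}=f-U_i(\bar x)/|\mathcal N_i|
\]
has the equilibrium $\bar x$. By Lemma~\ref{lem:flow}(ii), its solution from $x(0)=0$ converges to an equilibrium $y$, and $U(y)=U(\bar x)$.

At a node $i$ maximizing $y_i-\bar x_i$, we have $f(y_j-y_i)\le f(\bar x_j-\bar x_i)$ for all $j\in\mathcal N_i$. The two sums agree, so all these inequalities are equalities. Since $|\bar x_j-\bar x_i|<\bar z$, strict monotonicity shows that each neighbor is also a maximizer. Thus $y-\bar x$ is constant, and $\Delta_\Cl(\eps)\ge\delta$ for every $\eps$. \qed
\end{pf}

The static gain depends neither on $F$ nor on $\bar z$. Hence shaping the actuation map cannot make a design scalable, and we may reduce $\bar z$ whenever convenient.

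\subsection{Pull, drag, and asymmetry}

On an edge with gap $z>0$, call the agent with the larger state the \emph{front} agent and the other the \emph{rear} agent. The edge adds the \emph{pull} $f(z)$ to the nominal input of the rear agent. It subtracts the \emph{drag}
\[
q(z):=-f(-z)
\]
from that of the front agent. Summing over any $\mathcal A\subseteq\mathcal V$ gives
\begin{equation}\label{eq:balance}
\sum_{i\in\mathcal A}U_i(x)\ge\sum_{\ell\subseteq\mathcal A}\big(f(z_\ell)-q(z_\ell)\big)-\sum_{\ell\in\partial\mathcal A}q(z_\ell).
\end{equation}

\begin{assumption}\label{ass:ratio}
\textit{Regular Asymmetry -} The ratio $f(z)/q(z)$ is monotone on a right neighborhood of the origin.
\end{assumption}

This holds if $f$ is piecewise analytic, because the ratio then extends meromorphically to $0$. After reducing $\bar z$, the ratio is monotone on $(0,\bar z]$ and stays on one side of $1$. Replacing $x$ by $-x$ exchanges $f$ and $q$ and leaves $\Gamma_\G$ unchanged. We therefore normalize so that $f\ge q$ on $[0,\bar z]$. With $\bar q:=q(\bar z)$, define the \emph{asymmetry} $\alpha:(0,\bar q]\to[0,\infty)$ by
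\begin{equation}\label{eq:alpha}
f(z)=\big(1+\alpha(q(z))\big)\,q(z).
\end{equation}
The function $\alpha$ is monotone. An edge with drag $w$ delivers the pull $(1+\alpha(w))w$, so it amplifies the load that it transmits. The question is whether this amplification overcomes the dilution of the load as it spreads through the network.

\section{The integral test}
\label{sec:test}

\subsection{Trees that dilute a load}

In a rooted tree, a \emph{fork} is a node with two children. The \emph{generation} $n(i)$ of a node is the number of forks among its strict ancestors. The next lemma, proved in Appendix~\ref{app:tree}, is in the spirit of the trees used by Doyle and Snell to prove transience \cite{doyle}.

\begin{lemma}\label{lem:tree}
\textit{Embedded Trees -} Let $d\ge2$ and $k\ge1$. There is a finite tree $\mathcal T_k$ that is an induced subgraph of $\Z^d$, lies in the non-negative orthant, and has the following properties. Its root is the origin and is a fork. Each node has at most two children, and each leaf has generation $k$. A path from the root to a leaf has at most $8\cdot2^{n/(d-1)}$ nodes of generation $n$.
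\end{lemma}

If a set $\mathcal T\subset\Z^d$ lies in the non-negative orthant and contains the origin, exactly one lattice edge joins it to its reflected copy $-\mathbf e_1-\mathcal T$. We call the union the \emph{double} of $\mathcal T$, and that edge its \emph{bridge}.

\subsection{Main result}

\begin{theorem}\label{thm:test}
\textit{Integral Test for Scalability -} Let Assumptions~\ref{ass:design} and~\ref{ass:ratio} hold. For $d\ge2$, the design is scalable on $\Sw_d$ if and only if
\begin{equation}\label{eq:test}
\int_0^{\bar q}\frac{\alpha(w)}{w^{d/(d-1)}}\,\mathrm dw=\infty .
\end{equation}
It is scalable on $\Sw_1$ if and only if there is no neighborhood of the origin on which $f$ is odd. In both cases, the condition is sufficient on every class satisfying \eqref{eq:growth} for some $\nu$.
\end{theorem}

\begin{pf}
By Proposition~\ref{prop:static}, we must decide whether the static gain tends to zero. Write $m:=d-1$.

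(Sufficiency: setup) If $\alpha$ is non-decreasing, the hypothesis makes it positive on $(0,\bar q]$. Otherwise, after reducing $\bar z$, it is bounded below by a positive constant, and we replace it by that constant. Extend $\alpha$ by a constant beyond $\bar q$. In either case $\alpha$ is positive and non-decreasing, it satisfies \eqref{eq:test} if $d\ge2$, and
\begin{equation}\label{eq:surplus}
f(z)-q(z)\ge q(z)\,\alpha(q(z)),\qquad 0<z\le\bar z .
\end{equation}

Fix $\delta\in(0,\bar z]$. Suppose that a graph satisfying \eqref{eq:growth} carries a state $x$ with $\gap{x}=\delta$ and $\|U(x)\|_\infty\le\eps$. By Lemma~\ref{lem:level}, it suffices to reach a contradiction for all $\eps$ below a threshold independent of the graph. Let $o$ be an endpoint of an edge with gap $\delta$, and put
\[
E(r):=\sum_{\ell\subseteq\Ball(o,r)}\big(f(z_\ell)-q(z_\ell)\big).
\]
The function $E$ is non-decreasing. With $\sigma:=f(\delta)-q(\delta)>0$,
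\begin{equation}\label{eq:Ebounds}
\sigma\le E(r)\le f(\bar z)\nu^2r^d,\qquad r\ge1 .
\end{equation}
Let $k_\eps$ be the largest integer with $\eps\nu2^{dk_\eps}\le\sigma/2$, so that $k_\eps\to\infty$ as $\eps\to0$.

(Sufficiency: growth between scales) As in the cutset method of Nash-Williams \cite{nash}, we examine the boundaries of successive balls. For integers $1\le r\le2^{k_\eps}$, inequality \eqref{eq:balance} gives
\begin{equation}\label{eq:cut}
\sum_{\ell\in\partial\Ball(o,r)}q(z_\ell)\ge E(r)-\eps\nu r^d\ge\tfrac12E(r).
\end{equation}
For $0\le k\le k_\eps$, define
\[
E_k:=E(2^k),\qquad y_k:=\frac{E_k}{W2^{km}},\qquad W:=2^{d+2}\nu^2 .
\]
Let $k<k_\eps$. The boundaries with $2^k\le r<2^{k+1}$ are disjoint. Their edges are counted in $E_{k+1}$ but not in $E_k$, and there are at most $\nu^22^{(k+1)d}$ of them. By \eqref{eq:cut}, their total drag is at least $2^{k-1}E_k$. The edges with drag below $y_k$ contribute at most $\nu^22^{(k+1)d}y_k=2^{k-2}E_k$. Applying \eqref{eq:surplus} to the others yields
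\begin{equation}\label{eq:recursion}
E_{k+1}\ge E_k\big(1+2^{k-2}\alpha(y_k)\big).
\end{equation}

(Sufficiency: the load does not dilute) We claim that $y_k\ge y_*$ for $0\le k\le k_\eps$, where $y_*>0$ depends only on $f,\delta,\nu,d$. For $d=1$, take $y_*=\sigma/W$. For $d\ge2$, put
\begin{gather*}
\lambda_k:=(W/E_k)^{1/m},\qquad s_k:=2^k\lambda_k=y_k^{-1/m},\\
A(s):=\alpha(s^{-m}).
\end{gather*}
Both $\lambda_k$ and $A$ are non-increasing. The substitution $w=s^{-m}$ turns \eqref{eq:test} into $\int^\infty A(s)\,\mathrm ds=\infty$. We show that
\begin{equation}\label{eq:telescope}
\int_{s_k}^{s_{k+1}}A(s)\,\mathrm ds\le m2^{m+2}(\lambda_k-\lambda_{k+1}).
\end{equation}
If $s_{k+1}\le s_k$, the left side is non-positive. Otherwise $\tau:=\lambda_k/\lambda_{k+1}$ lies in $[1,2)$, and \eqref{eq:recursion} gives
\[
2^{k-2}A(s_k)\le\tau^m-1\le m2^{m-1}(\tau-1).
\]
Multiplying by $8\lambda_{k+1}$ bounds $s_{k+1}A(s_k)$ by the right side of \eqref{eq:telescope}. Since $A$ is non-increasing, \eqref{eq:telescope} follows.

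Now sum \eqref{eq:telescope}, using $s_0=\lambda_0\le\bar\lambda:=(W/\sigma)^{1/m}$, to obtain
\[
\int_{\bar\lambda}^{s_k}A(s)\,\mathrm ds\le m2^{m+2}\bar\lambda .
\]
The integral of $A$ diverges at infinity, so $s_k$ is bounded by a constant depending only on $f,\delta,\nu,d$. This proves the claim.

Combining the claim with \eqref{eq:Ebounds} and \eqref{eq:recursion},
\[
\sigma\prod_{k=0}^{k_\eps-1}\big(1+2^{k-2}\alpha(y_*)\big)\le f(\bar z)\nu^22^{dk_\eps}.
\]
The left side grows faster than any exponential in $k_\eps$. This is the required contradiction for small $\eps$.

(Necessity for $d=1$) Suppose that $f$ is odd on $[-\delta,\delta]$, with $\delta\le\bar z$. On a path with $2k-1$ edges, choose increasing states so that the $n$-th edge has drag $q(\delta)\min\{n,2k-n\}/k$. Then $\gap{x}=\delta$ and $\|U(x)\|_\infty=q(\delta)/k$. Hence $\Gamma_{\Sw_1}(\eps)\ge\delta$ for all $\eps>0$.

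(Necessity for $d\ge2$) Suppose that the integral converges. Then $\alpha(0^+)=0$, so the monotone function $\alpha$ is non-decreasing. For $4\eta\le\bar q$, comparison on the intervals $[2^{1-n}\eta,2^{2-n}\eta]$ gives
\[
\sum_{n\ge1}2^{n/m}\alpha(2^{1-n}\eta)\le C\eta^{1/m}\int_0^{\bar q}\frac{\alpha(w)}{w^{1+1/m}}\,\mathrm dw,
\]
where $C$ depends only on $d$. Fix $\eta>0$ so small that
\begin{equation}\label{eq:small}
8\sum_{n\ge1}2^{n/m}\alpha(2^{1-n}\eta)\le\log2,
\end{equation}
and define $\delta$ by $f(\delta)=\eta$.

The double of $\mathcal T_k$ belongs to $\Sw_d$. It is a tree, so its signed gaps can be prescribed freely. Give the bridge the gap $\delta$. Let the states decrease away from the rear root and increase away from the front root. For a node $i$, let $\beta_i$ be its number of children. Let $\varphi_i$ be the magnitude of the term of $U_i$ coming from its parent edge, or from the bridge if $i$ is a root. Both roots have $\varphi_i\le\eta$.

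Working outward, choose the gap of each child edge so that it cancels the fraction $1/\beta_i$ of this term. This is possible whenever $\varphi_i\le\bar q$. For a child $j$ of $i$, \eqref{eq:alpha} gives
\begin{equation}\label{eq:load}
\begin{aligned}
\varphi_j&=\big(1+\alpha(\varphi_i/\beta_i)\big)\varphi_i/\beta_i&&\text{in the rear half},\\
\varphi_j&\le\varphi_i/\beta_i&&\text{in the front half}.
\end{aligned}
\end{equation}
We claim that $\varphi_j\le2^{1-n(j)}\eta$ for every $j$, so that the construction never stops. Assume this for all strict ancestors of $j$. Then each step toward $j$ that ends in generation $n$ has an amplification factor of at most $1+\alpha(2^{1-n}\eta)$. By Lemma~\ref{lem:tree} and \eqref{eq:small}, the product of these factors is at most $2$. The divisions by $\beta_i$ contribute $2^{-n(j)}$, which completes the induction.

The resulting state has $U_i=0$ except at the leaves, where $|U_i|\le2^{1-k}\eta$. Since $k$ is arbitrary, $\Gamma_{\Sw_d}(\eps)\ge\delta$ for every $\eps>0$. \qed
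\end{pf}

\begin{corollary}\label{cor:power}
\textit{Critical Dimension -} Let Assumptions~\ref{ass:design} and~\ref{ass:ratio} hold. Suppose that, as $z\to0^+$,
\[
f(z)-f(-z)\asymp z^{p_1},\qquad |f(z)+f(-z)|\asymp z^{p_2},
\]
with $p_2>p_1$. Then the design is scalable on $\Sw_d$ if and only if $d\le p_2/(p_2-p_1)$.
\end{corollary}

\begin{pf}
Here $\alpha(w)\asymp w^{(p_2-p_1)/p_1}$, so \eqref{eq:test} holds if and only if $(d-1)(p_2-p_1)\le p_1$. For $d=1$, the design is scalable and the stated inequality holds. \qed
\end{pf}

For example, a map equal to $z+z^2$ near the origin is scalable exactly for $d\le2$. For $z+|z|^{3/2}$ the range is $d\le3$, and for $z+z^4$ it is $d=1$.

\subsection{The drift of a scalable design}

The standard linear protocol drifts at the average of the actuator offsets. A scalable design cannot average them in this way. The next result confirms, for swarms of any shape, the picture in \cite{ostborn,moroney} that the fastest region sets the pace.

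\begin{proposition}\label{prop:drift}
\textit{Extremal Drift -} Let $f$ satisfy the hypotheses and the scalability condition of Theorem~\ref{thm:test}, normalized so that $f\ge q$ on $[0,\bar z]$. Consider $\dot x=U(x)+b$, where the $b_i$ are independent with a common distribution on $[-\eps,\eps]$, and $\eps$ is sufficiently small. Along any sequence in $\Sw_d$ with $N\to\infty$, the drift $c$ converges in probability to the largest point $\bar b$ of the support of that distribution.
\end{proposition}

\begin{pf}
By Proposition~\ref{prop:static}, there is $x$ with $\gap{x}\le\bar z$ and $U(x)+b=c\one$. Evaluating at a maximum of $x$ gives $c\le\bar b$.

Fix $\eta>0$ and an integer $R\ge1$ with $(1+\eta)^R>\nu R^d$. For each $o$, some integer $0\le r<R$ has $|\Ball(o,r+1)|\le(1+\eta)|\Ball(o,r)|$. Then $|\partial\Ball(o,r)|\le\nu\eta|\Ball(o,r)|$, and \eqref{eq:balance} gives
\[
c\ge\min_{i\in\Ball(o,R)}b_i-\nu\bar q\eta .
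\]
The graph contains at least $N/(\nu(2R)^d)$ disjoint balls of radius $R$. Independently, each has all its offsets above $\bar b-\eta$ with probability at least $\mathbb P(b_1>\bar b-\eta)^{\nu R^d}>0$. Hence $c\ge\bar b-(1+\nu\bar q)\eta$ with probability tending to one. \qed
\end{pf}

\section{Smooth interactions and recurrence}
\label{sec:smooth}

This section is quantitative and does not use Assumption~\ref{ass:ratio}. Define the \emph{capacity}
\[
\capa(\G,o;\eps):=\min_{\xi_o=1}\xi^\top(L+\eps I)\xi=\frac1{[(L+\eps I)^{-1}]_{oo}} ,
\]
and let $\capa_\Cl(\eps)$ be its supremum over $\G\in\Cl$ and $o\in\mathcal V$. The denominator is the expected time spent at $o$ by the random walk with generator $-L$, started at $o$ and killed at rate $\eps$. We call $\Cl$ \emph{uniformly recurrent} if $\capa_\Cl(\eps)\to0$ as $\eps\to0$.

\subsection{Upper bounds}

\begin{proposition}\label{prop:bounds}
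\textit{Explicit Static Bounds -} Let Assumption~\ref{ass:design} hold. In each of the following cases, $M<f(\bar z)$ implies $\Gamma_\G(\eps)<\bar z$ and $f(\Gamma_\G(\eps))\le M$.
\begin{enumerate}[(i)]
\item $f\ge\theta q$ on $[0,\bar z]$ for some $\theta>1$, and
\[
M:=\eps\max_o\sum_{i\in\mathcal V}\theta^{-\dist(o,i)}.
\]
\item $1/q-1/f\ge1/\kappa$ on $(0,\bar z]$ for some $\kappa>0$, and
\[
M:=\kappa\max_o\capa(\G,o;\eps/\kappa).
\]
\end{enumerate}
\end{proposition}

\begin{pf}
By Lemma~\ref{lem:level}, it suffices to prove $f(\gap{x})\le M$ when $\|U(x)\|_\infty\le\eps$ and $0<\gap{x}\le\bar z$. Let $o$ be the rear endpoint of an edge with the largest gap, and let $\mathcal A:=\{i:x_i\le x_o\}$. That edge lies in $\partial\mathcal A$, and every edge of $\partial\mathcal A$ has its rear endpoint in $\mathcal A$. For weights $\mu_i\ge0$ with $\mu_o=1$, summing $\mu_iU_i$ over $\mathcal A$ therefore gives
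\begin{equation}\label{eq:weighted}
f(\gap{x})+\sum_{\ell\subseteq\mathcal A}\big(\mu_{\ell^-}f(z_\ell)-\mu_{\ell^+}q(z_\ell)\big)\le\eps\sum_{i\in\mathcal V}\mu_i .
\end{equation}
Here $\ell^-$ and $\ell^+$ are the rear and front endpoints, and edges with zero gap are omitted.

In case (i), take $\mu_i=\theta^{-\dist(o,i)}$. Every term of the edge sum is then non-negative.

In case (ii), take $\mu_i=\xi_i^2$ with $\xi_o=1$. Since $1/f+1/\kappa\le1/q$, the Cauchy--Schwarz inequality gives
\[
q(z_\ell)\,\xi_{\ell^+}^2\le f(z_\ell)\,\xi_{\ell^-}^2+\kappa(\xi_{\ell^+}-\xi_{\ell^-})^2 .
\]
Thus \eqref{eq:weighted} yields $f(\gap{x})\le\xi^\top(\kappa L+\eps I)\xi$. Minimizing over $\xi$ completes the proof. \qed
\end{pf}

\begin{remark}\label{rem:kink}
\textit{A Design for Every Dimension -} Let $F$ be the identity. Let $f(z)=\theta z$ for $z\ge0$ and $f(z)=z$ for $z<0$, with any $\theta>1$. By \eqref{eq:growth}, the sum in case (i) is at most $1+\nu\sum_{r\ge1}r^d\theta^{-r}$. Hence $\Delta_{\Sw_d}(\eps)=O(\eps)$ for every $d$, by Proposition~\ref{prop:static}. Each agent simply weights the neighbors ahead of it more than those behind it. It needs no memory, communication, or knowledge of the graph.
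\end{remark}

\subsection{An obstruction for smooth protocols}

Consider now a general protocol $\dot x_i=P_i(x)+b_i$ with actuator offsets $b_i$. Suppose that there are gains $0<a_i\le\bar a$ and a constant $\Lambda$ such that
\begin{equation}\label{eq:smooth}
\big|P_i(x)+a_i(Lx)_i\big|\le\Lambda a_i\sum_{j\in\mathcal N_i}(x_j-x_i)^2
\end{equation}
whenever $\gap{x}\le\bar z$. Neither additivity nor monotonicity is required.

On graphs of bounded degree, Taylor's theorem gives \eqref{eq:smooth} with uniform constants for a broad family of protocols. It suffices that agents of equal degree apply the same $C^2$ function of their relative states, that this function treats the neighbors symmetrically, and that at consensus it vanishes and has positive partial derivatives. This includes every design with $F,f$ of class $C^2$ near $0$ and $F'(0)f'(0)>0$.

The proof below uses the Cole--Hopf substitution, as does the continuum argument of \cite{moroney}. The effect behind it is that a weak local attraction creates a bound state only in one and two dimensions \cite{simon}.

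\begin{theorem}\label{thm:obstruction}
\textit{Bottleneck Obstruction -} Let $\G$ consist of two graphs $\G^+$ and $\G^-$ joined by one edge $\{o^+,o^-\}$. Suppose that \eqref{eq:smooth} holds and that $b_i=\pm\eps$ on $\G^\pm$. Put
\[
K:=\max\{3\Lambda,\bar a,1/\bar z\},\qquad \chi:=\min_\pm\capa(\G^\pm,o^\pm;\eps).
\]
Then every solution defined on $[0,\infty)$ satisfies
\[
\limsup_{t\to\infty}\gap{x(t)}\ge K^{-1}\min\{1,\log(1+\chi)\}.
\]
\end{theorem}

\begin{pf}
Suppose otherwise. Then $\gap{x(t)}\le\delta$ for all large $t$, where $K\delta\le1$ and $\gamma:=e^{K\delta}-1<\chi$. Since $e^w-1\ge w+w^2/3$ for $|w|\le1$,
\[
z+\Lambda z^2\le(e^{Kz}-1)/K,\qquad |z|\le\delta .
\]
Put $\xi_i:=e^{Kx_i}$ on $\G^-$, and let $L^-$ be the Laplacian of $\G^-$. From \eqref{eq:smooth} and $K\ge a_i$, for large $t$,
\[
\dot\xi_i/a_i\le-[(L^-+\eps I)\xi]_i+\gamma\,\xi_{o^-}[\mathbf e_{o^-}]_i .
\]
Multiply by $\xi_i>0$ and sum. The definition of capacity gives $\chi\xi_{o^-}^2\le\xi^\top(L^-+\eps I)\xi$, so
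\begin{align*}
\frac{\mathrm d}{\mathrm dt}\sum_i\frac{\xi_i^2}{2a_i}&\le-\xi^\top(L^-+\eps I)\xi+\gamma\xi_{o^-}^2\\
&\le-(1-\gamma/\chi)\,\eps\|\xi\|_2^2 .
\end{align*}
Hence $\xi\to0$, and $x_{o^-}\to-\infty$. The same argument with $e^{-Kx_i}$ on $\G^+$ gives $x_{o^+}\to+\infty$. This contradicts the bound on the gaps. \qed
\end{pf}

Set $\omega_1(\eps):=\sqrt\eps$, $\omega_2(\eps):=1/\log(1/\eps)$, and $\omega_d(\eps):=1$ for $d\ge3$.

\begin{corollary}\label{cor:impossible}
\textit{Limits of Smooth Protocols -} Let a protocol satisfy \eqref{eq:smooth} on $\Sw_d$ with uniform constants. There is $c_0>0$ such that, for every small $\eps$, some swarm with offsets $\pm\eps$ has $\limsup_{t\to\infty}\gap{x(t)}\ge c_0\,\omega_d(\eps)$ along every solution defined on $[0,\infty)$.
\end{corollary}

\begin{pf}
Use the double of the cube $\{0,\dots,n-1\}^d$. On a path with $n$ nodes, the return probability at an endpoint is
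\begin{align*}
p_n(t)&=\frac1n+\frac2n\sum_{k=1}^{n-1}\cos^2\!\Big(\frac{\pi k}{2n}\Big)e^{-4t\sin^2(\pi k/2n)}\\
&\le\frac1n+2\int_0^\infty e^{-4ts^2}\,\mathrm ds\le\frac1n+t^{-1/2}.
\end{align*}
The coordinates of the walk on the cube are independent. The inverse capacity at a corner is therefore $\int_0^\infty e^{-\eps t}p_n(t)^d\,\mathrm dt$. Its upper limit as $n\to\infty$ is at most
\[
\int_0^\infty e^{-\eps t}\min\{1,t^{-d/2}\}\,\mathrm dt=O\big(1/\omega_d(\eps)\big).
\]
Apply Theorem~\ref{thm:obstruction} with $n$ large. \qed
\end{pf}

\subsection{Matching the bounds}

For a class $\Cl$, let $\Cl^{(2)}$ consist of the graphs obtained by joining disjoint copies of two members of $\Cl$, possibly the same member, by one arbitrary edge.

\begin{theorem}\label{thm:recurrence}
\textit{Recurrence and Exact Orders -} Let Assumption~\ref{ass:design} hold, with $F,f$ of class $C^2$ near $0$, $F'(0)f'(0)>0$, and $f''(0)\ne0$.
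\begin{enumerate}[(i)]
\item Let $\Cl$ have bounded degree. The design is scalable on $\Cl^{(2)}$ if and only if $\Cl$ is uniformly recurrent. In that case it is also scalable on $\Cl$, and
\[
\Delta_{\Cl^{(2)}}(\eps)\asymp\capa_\Cl(\eps).
\]
\item The design satisfies
\[
\Delta_{\Sw_1}(\eps)\asymp\sqrt\eps,\qquad\Delta_{\Sw_2}(\eps)\asymp\frac1{\log(1/\eps)},
\]
and it is not scalable on $\Sw_d$ for $d\ge3$.
\end{enumerate}
\end{theorem}

\begin{pf}
Reflecting $x$ if necessary, assume that $f''(0)>0$. As $z\to0^+$,
\[
\frac1{q(z)}-\frac1{f(z)}\to\frac{f''(0)}{f'(0)^2}>0 ,
\]
so Proposition~\ref{prop:bounds}(ii) applies on a small interval. Multiplying $\eps$ by $C\ge1$ multiplies a capacity by at most $C$. Together with Proposition~\ref{prop:static}(i), this gives
\begin{equation}\label{eq:upper}
\Delta_{\Cl'}(\eps)=O\big(\capa_{\Cl'}(\eps)\big)
\end{equation}
for every uniformly recurrent class $\Cl'$ of bounded degree.

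(i) Consider a joined graph and a node $o$ in one half, say $\G^-$. The minimizer $\xi$ for $\capa(\G^-,o;\eps)$ takes values in $[0,1]$, because truncation does not increase the quadratic form. Extend it to $\G^+$ by $\xi_{o^-}$ times the minimizer for $\capa(\G^+,o^+;\eps)$. The joining edge contributes nothing, so $\capa_{\Cl^{(2)}}\le2\capa_\Cl$. Thus \eqref{eq:upper} proves sufficiency and the upper bound.

Conversely, join two copies of any $\G\in\Cl$ at the two copies of any node. The maps $F_i=F\pm\eps$ and $f_{ij}=f$ form an $\eps$-realization. Theorem~\ref{thm:obstruction} gives
\[
\Delta_{\Cl^{(2)}}(\eps)\ge K^{-1}\min\{1,\log(1+\capa_\Cl(\eps))\},
\]
which proves necessity and the lower bound.

(ii) The lower bounds and the case $d\ge3$ follow from Corollary~\ref{cor:impossible}. For the upper bounds, write $r_i=\dist(o,i)$ and use \eqref{eq:growth}.

For $d=1$, take $\xi_i=\max\{0,1-r_i/R\}$ with $R=\eps^{-1/2}$. The capacity is $O(1/R+\eps R)=O(\sqrt\eps)$.

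For $d=2$, take $\xi_i=\max\{0,1-\log(1+r_i)/\log R\}$ with $R=\eps^{-1/4}$. Each of the $O(\log R)$ dyadic annuli contributes $O(\log^{-2}R)$ to $\xi^\top L\xi$, and $\eps\|\xi\|_2^2=O(\sqrt\eps)$. The capacity is $O(1/\log(1/\eps))$. In both cases \eqref{eq:upper} completes the proof. \qed
\end{pf}

By Corollary~\ref{cor:impossible}, these designs attain the best orders available to protocols satisfying \eqref{eq:smooth} with uniform constants. The failure in three dimensions occurs at a bottleneck, so it does not conflict with the predictions for full lattices in \cite{moroney}.

\section{Shifted saturating sensing}
\label{sec:tanh}

With saturation, a failure of scalability can mean that the swarm separates. Consider the hyperbolic tangent used in \cite{xu}, shifted horizontally and recentered:
\begin{equation}\label{eq:tanh}
\begin{gathered}
\dot x_i=b_i+\sum_{j\in\mathcal N_i}f_h(x_j-x_i),\\
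f_h(z):=\tanh(z-h)+\tanh h .
\end{gathered}
\end{equation}
Call the shift $h$ \emph{cohesive on $\Cl$} if there is $\eps>0$ such that \eqref{eq:tanh} achieves velocity alignment for all $\G\in\Cl$, all $\|b\|_\infty\le\eps$, and all initial states.

\begin{theorem}\label{thm:tanh}
\textit{Critical Horizontal Shift -}
\begin{enumerate}[(i)]
\item On $\Sw_1$ and $\Sw_2$, the shift $h$ is cohesive if and only if $h\ne0$.
\item On $\Sw_d$ with $d\ge3$, no shift with $|h|\le1/200$ is cohesive.
\item On the class of all graphs of degree at most $D\ge3$, the shift is cohesive if $|h|>\frac12\log(D-1)$, and it is not cohesive if $|h|<\frac12\log(D-1)$.
\end{enumerate}
\end{theorem}

\begin{pf}
Since $f_{-h}(z)=-f_h(-z)$, assume that $h\ge0$. The pull and the drag are
\[
f_h(z)=\frac{\sinh z}{\cosh h\cosh(z-h)},\quad q(z)=\frac{\sinh z}{\cosh h\cosh(z+h)} .
\]
They increase to $f_\infty:=1+\tanh h$ and $q_\infty:=1-\tanh h$. For $z>0$,
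\begin{equation}\label{eq:tanhid}
\frac1{q(z)}-\frac1{f_h(z)}=\sinh2h,\qquad\frac{f_h(z)}{q(z)}\le\frac{f_\infty}{q_\infty}=e^{2h}.
\end{equation}

(i) If $h>0$, then $f_h''(0)>0$, and Theorem~\ref{thm:recurrence} and Proposition~\ref{prop:static} apply. If $h=0$, take a path of $2n$ agents with offsets $\pm\eps$ on its two halves. The mean velocity of each half is within $1/n$ of its offset, so alignment fails for $n>1/\eps$.

(ii) On the double of $\mathcal T_k$, construct a state $y$ within each half as in \eqref{eq:load}. This time start from $\varphi=f_\infty$ at the rear root and $\varphi=q_\infty$ at the front root. In the rear half, \eqref{eq:tanhid} gives $1/\varphi_j=\beta_i/\varphi_i-\sinh2h$. Multiplying by $2^{-n(j)}$ and summing along the path from the root,
\[
\frac{2^{-n(j)}}{\varphi_j}\ge\frac1{f_\infty}-8\sinh(2h)\sum_{n\ge1}2^{-n/2}>\frac23 ,
\]
where we used Lemma~\ref{lem:tree}, $d\ge3$, and $h\le1/200$. The root is a fork, so by induction every prescribed drag is at most $3/4<q_\infty$. The construction is therefore feasible. In the front half it is feasible as well, with $\varphi_j\le2^{-n(j)}$.

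Given $\eps$, choose $k$ so that $\varphi_j\le\eps/2$ at all leaves. Put $b_i=-\eps$ on the rear half and $b_i=\eps$ on the front half. Consider any solution $x$ and a node maximizing $x_i-y_i$ over the rear half. Its input from that half is at most its value at $y$, and the bridge contributes at most $f_\infty$ to the root. Hence $\dot x_i\le-\eps/2$, and the maximum decreases at least at rate $\eps/2$. Likewise, the minimum of $x_i-y_i$ over the front half increases at least at rate $\eps/2$. The two halves separate linearly in time.

(iii) Suppose that $e^{2h}<D-1$. Repeat the construction of (ii) on two complete $(D-1)$-ary trees with their roots joined. By \eqref{eq:tanhid}, $\varphi_j\le e^{2h}\varphi_i/(D-1)$. The loads thus decay geometrically, and each prescribed drag is at most $f_\infty/(D-1)<q_\infty$. Sufficiently deep trees separate as before.

Suppose instead that $e^{2h}>D-1$, and take $0<2\eps<f_\infty-(D-1)q_\infty$. By Lemma~\ref{lem:flow}(i), the solution from $x(0)=0$ has $\|U(x(t))\|_\infty\le2\eps$. At the rear endpoint of any edge,
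\[
f_h(z_\ell)\le2\eps+(D-1)q_\infty<f_\infty .
\]
The gaps are bounded, so Lemma~\ref{lem:flow}(ii) gives alignment from every initial state. \qed
\end{pf}

\section{Conclusion}
\label{sec:conclusion}

For monotone designs with regular asymmetry, one integral decides whether a fixed hardware precision suffices for swarms of every size and shape in $\R^d$, $d\ge2$. The answer depends only on the dimension and on the sensing map near consensus. Shifting a hyperbolic tangent away from its inflection point is enough in the plane, although the required precision is exponentially small in the inverse of the admissible disagreement. In three dimensions, every $C^2$ design with positive gain fails to be scalable, while unequal one-sided slopes succeed. The cost of scalability is that independent offsets no longer average out in the drift.

The results assume scalar first-order agents, a fixed graph, and time-invariant errors. A corresponding classification for second-order agents, and the exact critical shift on $\Sw_3$, are not obtained here.

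\appendices

\section{Proof of Lemma~\ref{lem:flow}}
\label{app:flow}
\begin{pf}
The field $g$ is locally Lipschitz and invariant under $x\mapsto x+s\one$. Each $g_i$ is non-decreasing in $x_j$ for $j\ne i$.

(i) At an index maximizing $x_i-y_i$, we have $g_i(x)\le g_i(y)$. Hence $\max_i(x_i-y_i)$ is non-increasing along two solutions, and $\min_i(x_i-y_i)$ is non-decreasing. Apply this to $x(t+\tau)$ and $x(t)$, divide by $\tau$, and let $\tau\to0^+$. This proves the claims on the velocities. Bounded velocities exclude finite escape.

(ii) Let $x$ have bounded gaps, and let $\overline c$ and $\underline c$ be the limits of its largest and smallest velocities. Choose $t_n\to\infty$ such that $x(t_n)-x_1(t_n)\one$ converges to some $y^0$. By continuous dependence, the solution $y$ from $y^0$ has bounded gaps, with $\max_i\dot y_i\equiv\overline c$ and $\min_i\dot y_i\equiv\underline c$.

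For $0<\tau\le1$, the vector $w(t):=y(t)+\overline c\tau\one-y(t+\tau)$ is non-negative and bounded. By monotonicity,
\begin{align*}
\dot w_i&=g_i(y(t+\tau)+w)-g_i(y(t+\tau))\\
&\ge g_i(y(t+\tau)+w_i\mathbf e_i)-g_i(y(t+\tau))\ge-Cw_i ,
\end{align*}
where the Lipschitz constant $C$ is independent of $t$ and $\tau$. Thus $e^{Ct}w_i(t)/\tau$ is non-decreasing, and so is its limit $e^{Ct}(\overline c-\dot y_i(t))$ as $\tau\to0$. The nonempty finite sets $\{i:\dot y_i(t)=\overline c\}$ therefore decrease with $t$ and have a common element. In the same way, some agent has velocity $\underline c$ at all times. Bounded gaps force $\overline c=\underline c=:c$, so $y^0\in\mathcal M$.

By (i), for $t\ge t_n$ the vector $x(t)-ct\one$ stays within $\|x(t_n)-x_1(t_n)\one-y^0\|_\infty$ of the point $y^0+(x_1(t_n)-ct_n)\one\in\mathcal M$. It is therefore Cauchy, and it converges to a point of the closed set $\mathcal M$. Every other solution stays at a bounded distance from $x$, so the same argument applies to it, with the same $c$. Finally, the map from the initial state to the limit is continuous by (i), and it maps $\R^N$ onto $\mathcal M$. Hence $\mathcal M$ is connected. \qed
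\end{pf}

\section{Proof of Lemma~\ref{lem:level}}
\label{app:level}
\begin{pf}
Start $\dot x=U(x)$ from a state with $\|U(x)\|_\infty\le\eps$ and $\gap{x}>\delta$. By Lemma~\ref{lem:flow}(i), $\|U(x(t))\|_\infty\le\eps$ for all $t$. The origin is an equilibrium, so by Lemma~\ref{lem:flow}(ii) the solution converges to a zero of $U$. At such a zero, every neighbor of a node with maximal state has the same state, because $f(z)<0$ for $z<0$. Hence $\gap{x(t)}\to0$, and $\gap{x(t)}=\delta$ at some time. \qed
\end{pf}

\section{Proof of Lemma~\ref{lem:tree}}
\label{app:tree}
\begin{pf}
Start from the origin and perform stages $n=0,\dots,k-1$. Before each stage, the current leaves share their first coordinate and fill a box, with a corner at zero, in the other $d-1$ coordinates. Each stage doubles one side of this box, taking the coordinates in cyclic order. The side doubled at stage $n$ has $H=2^{\lfloor n/(d-1)\rfloor}$ points.

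Work separately in each plane parallel to the first axis and the chosen axis. Measuring the first coordinate from the start of the stage, the leaves in this plane are $(0,a)$ with $0\le a<H$. Extend each by the lattice path
\[
(0,a)\to(H-a,a)\to(H-a,2a)\to(H+1,2a).
\]
These paths are disjoint. Indeed, if $a'<a$, path $a$ rises to height $2a$ before path $a'$ leaves height $a'$, and path $a'$ never exceeds $2a'<2a$. Make $(H+1,2a)$ a fork by attaching the edge to $(H+2,2a)$ and the two-edge path through $(H+1,2a+1)$ to $(H+2,2a+1)$. The new leaves fill the heights $0,\dots,2H-1$, as required.

Delete the two edges preceding the first fork, and translate that fork to the origin. The resulting tree lies in the non-negative orthant, and its leaves have generation $k$. A path from the root has at most $2H+2\le4\cdot2^{n/(d-1)}$ nodes of generation $n$.

Finally, multiply all coordinates by two and insert the midpoint of each edge. This at most doubles the counts. Any two of the resulting nodes that are adjacent in $\Z^d$ must be a midpoint and an endpoint of its edge, by parity. The tree is therefore an induced subgraph. \qed
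\end{pf}

\end{document}
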